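# The Exact Capacity of Learning to Stabilize with a Known Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning on unbounded state spaces usually start from a stabilizing policy or a simulator. We determine how much uncertainty about the stabilizing policy a learner can overcome with neither. We consider countable-state MDPs with finitely many actions and a known potential $W$ that grows by at most a constant factor per step. A known policy class contains an unknown policy with geometric drift in $W$, and the class has $O(R^h)$ distinct restrictions to the finite set $\{W\le R\}$. We give a single-letter formula for the critical value $\mathsf C$ of $h$. If $h<\mathsf C$, one trajectory suffices to remain stable throughout learning and to attain the best average reward among policies with the prescribed drift. If $h>\mathsf C$, there is a one-parameter threshold class for which every learner diverges almost surely on some MDP, even after any finite number of simulator calls. For every $h>0$, we also determine the best tail exponent of $W(S_t)$ that can be guaranteed uniformly in time, in the worst case over such problems. It is a sphere-packing exponent, and a multiplicative-weights algorithm with water-filling attains every smaller exponent.

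## 1 Introduction

A controller that learns while operating a queueing network or a physical plant must keep the state from drifting away. Lu & Chen (2026) showed that Lyapunov drift confines a stable system to a finite *Lyapunov core* most of the time, and they derived the minimax cost of learning a good policy there. Their algorithm queries a simulator inside the core and hands control to a known stabilizing policy outside it. Their guarantee therefore presupposes that stabilization has been solved.

Without these two resources, the learner faces a race. Each mistake gives evidence about which policy is stabilizing. The same mistake moves the system into a larger core, where previously indistinguishable policies disagree. Evidence may arrive more slowly than new uncertainty. This leads to the following question:

*How fast can uncertainty about the stabilizing policy grow with the Lyapunov core before stabilization becomes impossible, and how stable can a learner be below that limit?*

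We answer both parts exactly, assuming a known potential, bounded one-step growth, and a known class that contains a stabilizing policy. Uncertainty is measured by the *entropy rate* $h$: the class has $O(R^h)$ restrictions to the core of radius $R$. Our contributions are as follows.

- **An exact capacity.** The critical entropy rate $\mathsf C$ is the least mutual information that a transition can reveal about the stabilizing action, per unit of logarithmic growth of the potential. Every class below this rate can be stabilized from one trajectory. Above it, some threshold class defeats every learner with probability one, and no finite amount of simulation helps.
- **The exact tail exponent.** We identify the supremum $\Xi(h)$ of the exponents $\xi$ for which $\sup_t\Pr(W(S_t)>R)=O(R^{-\xi})$ can be guaranteed for all classes of rate $h$. As $h\downarrow0$, it tends to the exponent available with a known stabilizing policy, divided by the number of actions.
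- **Stability together with optimal reward.** Our algorithm, LyBet, attains every exponent below $\Xi(h)$. An outer learning loop preserves this guarantee and asymptotically attains the optimal stable reward, including that of policies outside the class.

### 1.1 Related Work

**Stable reinforcement learning.** The drift condition, the cores, and the reward benchmark come from Lu & Chen (2026). Both they and Liu et al. (2022) require a stabilizing policy. Shah et al. (2020) need no knowledge of the Lyapunov function but call a simulator at every step. Pavse et al. (2024) study single-trajectory stabilization through cost shaping, mainly empirically. Huang et al. (2023) and Dai & Huang (2024) stabilize structured queueing networks by combining adversarial bandits with drift analysis. We also treat drift as bandit feedback. These works do not identify a critical complexity or an optimal tail exponent.

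**Limits of feedback.** Xie & Guo (2000) found the exact Lipschitz uncertainty that feedback can handle in a scalar nonlinear system. Raginsky (2010) related metric entropy to lower bounds for adaptive control. Anytime capacity (Sahai & Mitter, 2006) and control capacity (Ranade & Sahai, 2017) characterize stabilization with unreliable communication or actuation. In our setting the state is fully observed, and the missing information is the identity of a fixed policy.

**Online learning and coding.** Vovk (1998) is the closest methodological precedent: he characterized achievable guarantees for prediction with expert advice through exponential weights and a random-experts converse. We also draw on bandits with expert advice (Auer et al., 2002), information ratios (Russo & Van Roy, 2016), and betting martingales (Waudby-Smith & Ramdas, 2024). Regret tails of stochastic bandits are studied by Fan & Glynn (2021) and Panda & Agrawal (2026). Our proofs use Gallager's function (Gallager, 1965), the method of types (Csiszár & Körner, 2011), and posterior matching (Horstein, 1963; Shayevitz & Feder, 2011). Here posterior matching is run by the environment against the learner.

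## 2 Problem Formulation

### 2.1 Countable-State MDPs and Lyapunov Cores

An MDP $M$ has a countable state space $\mathcal S$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and random rewards $r_t\in[0,1]$. The trajectory starts at a reference state $s_\circ$, where a fixed action is always used. The potential $W:\mathcal S\to[1,\infty)$ satisfies $W(s_\circ)=1$, and each core $\mathcal K_R=\{s:W(s)\le R\}$ is finite. Throughout, $\alpha>1$ and $\zeta\in(0,1)$ are fixed, and logarithms are natural.

**Assumption 2.1 (Bounded growth).** From $s\ne s_\circ$, every action gives $W(S')\le\alpha W(s)$ almost surely. From $s_\circ$, we have $W(S')\le\beta$ almost surely.

Lu & Chen (2026) bound only the mean at $s_\circ$. We use an almost-sure bound because otherwise the first jump alone can determine the tail.

A stationary policy is *$\zeta$-stable* if $\mathbb E[W(S')\mid s]\le(1-\zeta)W(s)$ for all $s\ne s_\circ$. Let $\rho^\star_\zeta(M)$ be the supremum of the long-run average reward over all $\zeta$-stable stationary policies, including randomized ones.

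### 2.2 Learning without a Stabilizing Policy

Let $\Pi$ be a class of deterministic stationary policies.

**Assumption 2.2 (Realizability).** Some unknown $\pi^\star\in\Pi$ is $\zeta$-stable.

The other policies may be arbitrarily unstable. We call $\mathcal D=(\mathcal S,s_\circ,W,\beta,\Pi)$ a *description* and write $\mathcal M(\mathcal D)$ for the set of MDPs satisfying both assumptions.

**Definition 2.1 (Entropy rate).** A description has entropy rate at most $h$ if, for some $c_\Pi$ and all $R\ge1$, the policies in $\Pi$ have at most $c_\Pi R^h$ distinct restrictions to $\mathcal K_R$.

A *learner* is a randomized, history-dependent rule for choosing actions. It knows $\mathcal D,\alpha,\zeta,h,c_\Pi$. Unless stated otherwise, it observes only its own trajectory.

## 3 Stabilization Capacity

### 3.1 Information per Unit of Growth

Consider a single transition. Let $Y=W(S')/W(S)$, and let $Z$ be the stabilizing action minus the chosen action, modulo $A$. Thus $Z=0$ represents a correct choice.

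A *law* is a finitely supported distribution of $(Z,Y)$ on $\mathcal A\times(0,\alpha]$. It is *admissible* if $Z$ is uniform and $\mathbb E[Y\mid Z=0]\le1-\zeta$. For any law $V$, put

$$d(V)=\mathbb E_V\log Y,\qquad J(V)=\log A-\mathrm H_V(Z\mid Y),$$

where $\mathrm H$ denotes entropy. For an admissible law, $J$ is the mutual information between $Z$ and $Y$.

**Definition 3.1 (Capacity and exponent).** With $\inf\emptyset=\infty$, define

$$\mathsf C=\inf\left\{\frac{J(U)}{d(U)}:\ U\text{ admissible},\ d(U)>0\right\},$$

and, for $h>0$,

$$\Xi(h)=\inf\left\{\frac{\mathrm{KL}(V\|U)}{d(V)}:\ U\text{ admissible},\ d(V)>0,\ J(V)\le h\,d(V)\right\}.$$

Under a law $V$, reaching radius $R$ takes about $\log R/d(V)$ steps. Each step uses $J(V)$ of the $h\log R$ units of uncertainty available in the core. If the true law is $U$, each step also costs $\mathrm{KL}(V\|U)$ in log-probability. Section 5 shows that this accounting is exact.

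**Proposition 3.1 (Basic properties).** Let $\Lambda=\alpha/(1-\zeta)$ and $\theta_0=\log\Lambda/\log\alpha$.

(a) $\Xi(h)>0$ for $h<\mathsf C$, and $\Xi(h)=0$ for $h>\mathsf C$.

(b) $\Xi(h)\le\theta_0/A$, and $\Xi(h)\to\theta_0/A$ as $h\downarrow0$.

(c) $\mathsf C<\infty$ if and only if $A>\theta_0$. In that case, with $\mathrm H_2$ the binary entropy,

$$\frac{\theta_0}{A}\cdot\frac{\log\Lambda}{\Lambda-1}\le\mathsf C\le\frac{\mathrm H_2(1/A)}{(1-\theta_0/A)\log\alpha}.$$

If $\Lambda\le e$ and $A\ge4\theta_0$, then $\theta_0/(2A)\le\mathsf C\le3\theta_0\log(eA)/A$.

### 3.2 A Dual Certificate

The next theorem converts the variational formula into five numbers that specify an algorithm.

**Theorem 3.1 (Betting certificate).** Let $h>0$ and $0<\xi<\Xi(h)$. There exist $\lambda,v,\ell_0,\ell_1>0$ and $\theta>\xi+\lambda h$ such that the functions

$$\ell(y)=\ell_0+\ell_1y,\qquad f(y)=\big(y^\theta/\ell(y)\big)^{1/\lambda},\qquad g(y)=\big(y^\theta/v\big)^{1/\lambda}$$

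satisfy

$$\tfrac1Af(y)+\big(1-\tfrac1A\big)g(y)\le1\qquad\text{for all }y\in(0,\alpha],\tag{1}$$

and, with $u=\ell(1-\zeta)$,

$$\gamma:=\tfrac1Au+\big(1-\tfrac1A\big)v<1.\tag{2}$$

Both results are proved in Appendix C.

## 4 Algorithm Design

LyBet (Lyapunov Betting) maintains weights on policies. The functions $f$ and $g$ act as payoffs for agreeing and disagreeing with the chosen action. Condition (1) says that these payoffs create no total weight. Condition (2) ensures that the potential can grow only as weight moves toward stabilizing policies.

**Algorithm 1** LyBet

**Require:** A description and a certificate from Theorem 3.1.

1. Set $p\leftarrow p_0$ as in Section 4.1.
2. While the current state $s$ differs from $s_\circ$, repeat steps 3–6.
3. Compute $w_b=p(\{\pi:\pi(s)=b\})$ for each action $b$, and obtain $(m,q)$ from Section 4.2.
4. Play $a\sim q$, observe $s'$, and set $Y=W(s')/W(s)$.
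5. Set $w'_a=f(Y)/A+(m_a-1/A)g(Y)$, and $w'_b=m_bg(Y)$ for $b\ne a$.
6. Multiply each positive weight $p(\pi)$ by $w'_{\pi(s)}/w_{\pi(s)}$, and normalize.

### 4.1 A Prior over Cores

For $j\ge0$, let $\Pi_j\subseteq\Pi$ contain one representative of each restriction to $\mathcal K_{e^j}$. Set

$$p_0=\sum_{j\ge0}\frac{\mathrm{Unif}(\Pi_j)}{(j+1)(j+2)}.$$

### 4.2 Water-Filling Exploration

The certificate is calibrated for equally weighted actions. The following rule handles arbitrary weights without loss. Let $\kappa=(v/\gamma)^{1/\lambda}$, and let $a^\ast$ maximize $w$. Given $m$, write

$$e_b=m_b\big[v-\gamma(m_b/w_b)^\lambda\big],$$

with $e_b=0$ when $w_b=0$.

- If $v>u$, set $m_b=\min\{\kappa w_b,\bar m\}$, with the cap $\bar m$ chosen so that $\sum_bm_b=1$. Set $q_b=Ae_b/(v-u)$, and add any remaining probability to $a^\ast$.
- If $v\le u$, set $m=\kappa w+(1-\kappa)\delta_{a^\ast}$ and $q=\delta_{a^\ast}$.

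**Lemma 4.1 (Joint drift).** Algorithm 1 is well defined. Suppose $p(\pi)>0$ and the action $\pi(s)$ satisfies the $\zeta$-drift inequality at $s\neq s_\circ$. Then the updated weights $p'$ satisfy

$$\mathbb E\big[W(S')^\theta p'(\pi)^{-\lambda}\big]\le\gamma\,W(s)^\theta p(\pi)^{-\lambda}.$$

Thus $W^\theta p(\pi)^{-\lambda}$ is a Lyapunov function for the system and the learner together. The proof is in Appendix D.

### 4.3 Learning Rewards

In each cycle between visits to $s_\circ$, the full learner follows a candidate policy for finitely many steps and then calls LyBet. It occasionally tests new candidates, with smaller probabilities for riskier ones. Otherwise it uses the best candidate whose measured excursions are small enough. Appendix B specifies this outer loop.

## 5 Theoretical Guarantees

### 5.1 Stability and Performance Upper Bound

**Theorem 5.1 (Learning below capacity).** Let $h>0$ and $0<\xi<\Xi(h)$. Such a $\xi$ exists whenever $h<\mathsf C$. For every description $\mathcal D$ of entropy rate at most $h$, there is a single-trajectory learner with the following properties in every $M\in\mathcal M(\mathcal D)$:

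1. $\Pr(S_t\notin\mathcal K_R)\le cR^{-\xi}$ for all $t\ge0$ and $R\ge1$.
2. $\Pr(S_t,\dots,S_{t+k}\text{ all differ from }s_\circ)\le c\bar\gamma^k$ for all $t,k\ge0$.
3. $\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t\ge\rho^\star_\zeta(M)$ almost surely.

The constants $c<\infty$ and $\bar\gamma<1$ depend only on $(A,\alpha,\zeta,\beta,h,c_\Pi,\xi)$.

**Stability during learning.** The first two bounds hold from time zero and have no exceptional failure event. They do not depend on the number of states in a core.

**Role of the policy class.** The class needs to contain only one stabilizing policy, whose reward may be poor. The benchmark in property 3 ranges over all $\zeta$-stable policies.

### 5.2 Matching Lower Bound

A *threshold class* is specified by known features $x_1(s)\le\dots\le x_{A-1}(s)$. It consists of the policies $\pi^x(s)=\#\{i:x_i(s)\le x\}$ for $x\in[0,1)$.

**Theorem 5.2 (Converse).** Fix $h>0$. Allow the learner to begin with any almost surely finite number of adaptive simulator calls at arbitrary state-action pairs.

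(a) For every $\xi>\Xi(h)$, there is a description with entropy rate at most $h$ and $|\mathcal K_R|=O(R^h)$ such that every learner satisfies

$$\sup_{M\in\mathcal M(\mathcal D)}\ \sup_t\ \Pr\nolimits_M(S_t\notin\mathcal K_R)\ge R^{-\xi}\qquad\text{for all sufficiently large }R.$$

(b) If $h>\mathsf C$, there is a description with the same two growth bounds, in which $\Pi$ is a threshold class, such that every learner has an $M\in\mathcal M(\mathcal D)$ with

$$\lim_{t\to\infty}\frac{\log W(S_t)}{t}>0\qquad\text{almost surely}.$$

Together, the theorems show that $\mathsf C$ is the critical entropy rate and that $\Xi(h)$ is the minimax tail exponent. Both statements concern the worst description at a given rate. A particular class with a larger rate may still be learnable.

## 6 Examples

**A phase transition in core growth.** Suppose $|\mathcal K_R|=O(R^\nu)$, as in Lu & Chen (2026). A threshold class has at most $(A-1)|\mathcal K_R|+1$ restrictions, so its entropy rate is at most $\nu$. Every such problem satisfying our two assumptions can be stabilized when $\nu<\mathsf C$, and some cannot when $\nu>\mathsf C$. For instance, $A=2$, $\alpha=4$, and $\zeta=1/2$ give $\mathsf C\le2$. With a known stabilizing policy, $\nu$ determines a sample-complexity exponent. With one unknown threshold, it can determine whether stabilization is possible.

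**Queueing networks.** For $\mathcal S=\mathbb Z_+^k$ and $W(s)=e^{c\|s\|}$, the cores have polylogarithmic size. A class of Natarajan dimension $D$ has at most $(A^2|\mathcal K_R|)^D$ restrictions (Shalev-Shwartz & Ben-David, 2014, Lemma 29.4). Every $h>0$ is then valid. Under Assumptions 2.1 and 2.2, Theorem 5.1 therefore holds for every $\xi<\theta_0/A$, whatever the finite values of $k$ and $D$.

**The value of a known stabilizing policy.** A $\zeta$-stable policy gives $\mathbb EY^\theta\le\alpha^{\theta-\theta_0}<1$ for $1\le\theta<\theta_0$. It therefore attains every tail exponent below $\theta_0$. Without a simulator, losing the factor $A$ is unavoidable even when $\Pi$ consists of the $A$ constant policies.

To see this, take states $k\ge0$ with $W(k)=\beta\alpha^k$ for large $\beta$, let $s_\circ$ lead to state $0$, and set all rewards to zero. A hidden action moves up one state with probability $\eta=(1-\zeta-1/\beta)/\alpha$ and otherwise returns to $s_\circ$. All other actions move up. For a fixed random seed, the learner's actions along the upward path do not depend on the hidden action. Averaging over that action and applying Jensen's inequality, the first cycle reaches state $n$ with probability at least $\eta^{n/A}$. The corresponding exponent tends to $\theta_0/A$ as $\beta\to\infty$.

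## 7 Conclusion

Given a known potential with bounded one-step growth, a class containing a stabilizing policy can replace the policy itself whenever its entropy rate is below $\mathsf C$. This constant cannot be increased, and $\Xi(h)$ gives the exact worst-case stability available below it. We do not settle whether recurrence can be guaranteed at $h=\mathsf C$. Our reward guarantee is asymptotic, and we make no claim of computational efficiency for general classes.

## A Appendix Roadmap

Appendix B derives Theorem 5.1 from Theorem 3.1 and Lemma 4.1. Appendix C proves Proposition 3.1 and Theorem 3.1. Appendix D proves Lemma 4.1, and Appendix E proves the converse. Positive constants denoted by $c$ may change from line to line.

## B Proof of Theorem 5.1

Fix a certificate from Theorem 3.1. Choose $h'>h$ such that $\xi':=\theta-\lambda h'>\xi$, and put $\bar\gamma=\gamma^{\xi'/\theta}\in(\gamma,1)$.

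**Step 1: Bound one run of LyBet.**

Start LyBet at $s\ne s_\circ$ and fix $R\ge1$. Let $\tau$ be the hitting time of $s_\circ$, and let $\sigma$ be the first time outside $\mathcal K_R$. For $j=\lceil\log R\rceil$, some $\pi_R\in\Pi_j$ agrees with $\pi^\star$ on $\mathcal K_R$. Its prior weight satisfies

$$1/p_0(\pi_R)\le(j+1)(j+2)c_\Pi e^{hj}\le cR^{h'}.$$

By Lemma 4.1, the process $\gamma^{-t}W(S_t)^\theta p_t(\pi_R)^{-\lambda}$, stopped at $\sigma\wedge\tau$, is a nonnegative supermartingale. Since $p_t\le1$ and $W\ge1$,

$$\Pr(\sigma<\tau)\le cW(s)^\theta R^{-\xi'},\qquad\Pr(\sigma\wedge\tau>t)\le cW(s)^\theta R^{\lambda h'}\gamma^t.\tag{3}$$

Adding these bounds with $R=\gamma^{-t/\theta}$ gives

$$\Pr(\tau>t)\le cW(s)^\theta\bar\gamma^t.\tag{4}$$

**Step 2: Define plans.**

A *plan* consists of an integer $L\ge1$ and a randomized stationary rule with rational probabilities on $\mathcal K_{\beta\alpha^L}$. A cycle starts at $s_\circ$ at age $0$ and ends on its next visit to $s_\circ$. The plan uses its rule at ages $1,\dots,L-1$. If the cycle has not ended at age $L$, it starts a fresh run of LyBet.

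List the plans as $i=1,2,\dots$, with each appearing infinitely often. Let plan $0$ have $L=1$. For a cycle with length $T$ and total reward $G$, define

$$X=\max\{\bar\gamma^{-k}W(S_k)^\theta:\ 1\le k\le L,\ k<T\},$$

with $\max\emptyset=0$. Under plan $i$, write $\chi_i=\mathbb EX$ and $\rho_i=\mathbb EG/\mathbb ET$. We have the known bound $X\le B_i:=(\beta\alpha^L)^\theta\bar\gamma^{-L}$, and $B_i\ge1$.

For all $k\ge1$,

$$\Pr(T>k)\le c\chi_i\bar\gamma^k,\qquad\Pr(T>k,\ W(S_k)>R)\le c\chi_iR^{-\xi'}.\tag{5}$$

For $k\le L$, this is Markov's inequality. For $k>L$, apply (3) and (4) at age $L$ and use $\mathbb E[W(S_L)^\theta;T>L]\le\chi_i\bar\gamma^L$. In particular, $\mathbb ET^2\le c(1+\chi_i)$.

**Step 3: Find good plans with uniformly small excursions.**

By (1) and convexity of $x\mapsto x^{-\lambda}$,

$$y^\theta\le y^\theta\big[\tfrac1Af(y)+(1-\tfrac1A)g(y)\big]^{-\lambda}\le\tfrac1A\ell(y)+(1-\tfrac1A)v.$$

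Every $\zeta$-stable policy therefore has $\mathbb E[Y^\theta\mid s]\le\gamma$ away from $s_\circ$. Hence $\mathbb E[W(S_k)^\theta;T>k]\le\beta^\theta\gamma^{k-1}$. If we follow this policy until age $L$, then for every $L$,

$$\mathbb EX\le\sum_{k\ge1}\beta^\theta\gamma^{k-1}\bar\gamma^{-k}=\frac{\beta^\theta}{\bar\gamma-\gamma}=:\chi_\ast.$$

The expected time spent after age $L$ is $O(\gamma^L)$, whether we continue with the policy or switch to LyBet. By the renewal-reward theorem, $\mathbb EG/\mathbb ET$ converges to the policy's average reward as $L\to\infty$.

For fixed $L$, the quantities $\mathbb EX,\mathbb EG,\mathbb ET$ are continuous in finitely many action probabilities. Thus, for every $\varepsilon>0$, some listed plan satisfies

$$\chi_i\le\chi_\ast+1,\qquad\rho_i\ge\rho^\star_\zeta(M)-\varepsilon.\tag{6}$$

**Step 4: Specify the outer loop.**

At the start of cycle $n\ge1$, run a *trial* of index $i\ge1$ with probability $2^{-i}/(nB_i)$, using fresh randomness. Almost surely, each index receives infinitely many trials. Its trials are i.i.d. Let $\hat\rho_i$ be their total reward so far divided by their total length.

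Choose $n_i$ so that, in every $M\in\mathcal M(\mathcal D)$, the following event $\mathcal G_i$ has probability at least $1-2^{-i}/B_i$:

- The mean of $X$ over the first $n_i$ trials is within $1$ of $\chi_i$.
- We have $|\hat\rho_i-\rho_i|\le1/i$ from trial $n_i$ onward.

Such an $n_i$ depends only on known constants. Indeed, the Hájek–Rényi inequality bounds the probability that an i.i.d. sample mean ever deviates by $\varepsilon$ from sample $N$ onward by $2\,\mathrm{Var}/(N\varepsilon^2)$. Apply it to $X$ and to $G-\rho_iT$, using $T\ge1$ and $\mathbb ET^2\le c(1+B_i)$.

*Accept* index $i$ after trial $n_i$ if its empirical mean of $X$ is at most $\chi_\ast+2$. In a cycle that is not a trial, use the accepted index with the largest score $\hat\rho_i-1/i$. Use plan $0$ if none has been accepted.

**Step 5: Prove stability.**

An accepted index has $\chi_i\le\chi_\ast+3$ on $\mathcal G_i$, and $\chi_0\le\chi_\ast$. The supremum of $\chi_i$ over plan $0$ and all indices ever accepted therefore has expectation at most

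$$\chi_\ast+3+\sum_iB_i\Pr(\mathcal G_i^c)\le\chi_\ast+4.$$

In any cycle, trials contribute at most $\sum_i2^{-i}\chi_i/B_i\le1$ to the conditional mean of $\chi_I$, where $I$ is the selected index. Thus, for every time $t'$,

$$\mathbb E[\chi_I;\ \text{a cycle starts at }t']\le\chi_\ast+5.$$

The same bound holds for the mean of $\chi_I$ in cycle $n$. Decomposing according to the last visit to $s_\circ$ and using (5),

$$\Pr(S_t\notin\mathcal K_R)\le c\sum_{k\ge1}\min\{\bar\gamma^k,R^{-\xi'}\}\le c(1+\log R)R^{-\xi'}\le cR^{-\xi}.$$

The same decomposition bounds the probability in property 2 by $c\sum_{j>k}\bar\gamma^j$.

**Step 6: Prove reward optimality.**

By Borel–Cantelli, all but finitely many $\mathcal G_i$ occur. For each remaining index, $\hat\rho_i\to\rho_i$. Eventually, therefore, every accepted index has score at most $\rho_i$. Also, some copy of the plan in (6), with $2/i\le\varepsilon$ and $\mathcal G_i$ occurring, is accepted. Its score always remains at least $\rho^\star_\zeta(M)-2\varepsilon$. So every sufficiently late cycle that is not a trial uses a plan with at least this reward ratio.

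Put $D_n=G_n-(\rho^\star_\zeta(M)-2\varepsilon)T_n$ for cycle $n$. Trials contribute at most $c/n$ to the conditional expected cycle length. Hence $\mathbb E[D_n\mid\text{past}]\ge-c/n$ eventually.

Steps 2 and 5 give $\sup_n\mathbb ET_n^2<\infty$. The martingale strong law then yields $\liminf_n\frac1n\sum_{k\le n}D_k\ge0$, and Borel–Cantelli yields $T_n/n\to0$. Since $\sum_{k\le n}T_k\ge n$, the lower limit of the average reward is at least $\rho^\star_\zeta(M)-2\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. ∎

## C Capacity and Duality

The admissible laws form a convex set. The functional $d$ is linear, $J$ is convex, and $\mathrm{KL}$ is jointly convex. Also, $J(V)=\mathrm{KL}(V\|\mathrm{Unif}\otimes V_Y)\in[0,\log A]$.

Let $V_0=\mathrm{Unif}\otimes\delta_\alpha$, so that $J(V_0)=0$ and $d(V_0)=\log\alpha$. Fix an admissible $U_0$ with $\mathrm{KL}(V_0\|U_0)<\infty$.

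**Lemma C.1.** For each $\vartheta\in[1/A,\theta_0/A)$, there are $c_1,c_2>0$ such that every law $V$ and every admissible $U$ satisfy

$$\mathrm{KL}(V\|U)\ge\vartheta\,d(V)+c_1-c_2\sqrt{J(V)}.$$

*Proof.* On $(0,\alpha]$ we have $y^{A\vartheta}\le\alpha^{A\vartheta-1}y$, and $\alpha^{A\vartheta-1}(1-\zeta)<1$. Choose $c_1,\varepsilon>0$ so that $k(y)=\varepsilon+e^{Ac_1}\alpha^{A\vartheta-1}y$ satisfies $k(1-\zeta)\le1$. The function $F(z,y)=\mathbf 1\{z=0\}\log k(y)$ is bounded, and $\mathbb E_Ue^F\le1$. The variational formula for relative entropy and Pinsker's inequality give

$$\mathrm{KL}(V\|U)\ge\mathbb E_VF\ge\tfrac1A\mathbb E_V\log k(Y)-c_2\sqrt{J(V)}.$$

Finally, $\log k(y)\ge Ac_1+A\vartheta\log y$. ∎

### C.1 Proof of Proposition 3.1

**(a)** If $h>\mathsf C$, some pair with $V=U$ is feasible, so $\Xi(h)=0$.

Now suppose $\Xi(h)=0$. Since $d\le\log\alpha$, there are feasible pairs with $\mathrm{KL}(V_n\|U_n)\to0$. Lemma C.1 shows that $J(V_n)$, and hence $d(V_n)\ge J(V_n)/h$, is eventually bounded away from zero. Let $\varepsilon_n\to0$ be the total variation distance between $V_n$ and $U_n$. With $t_n=\sqrt{\varepsilon_n}$ and $y_0=(1-\zeta)/2$, define

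$$U_n'=(1-t_n)V_n+\sum_z\Big[\tfrac1A-(1-t_n)V_n(Z=z)\Big]\delta_{(z,y_0)}.$$

Each bracket equals $t_n/A+O(\varepsilon_n)$, and

$$\mathbb E_{U'_n}[Y;Z=0]\le(1-t_n/2)(1-\zeta)/A+O(\varepsilon_n).$$

Thus $U_n'$ is admissible for large $n$. Moreover, $J(U_n')\le J(V_n)+t_n\log A$ and $d(U_n')=d(V_n)+o(1)$. Therefore $\mathsf C\le h$.

**(b)** Feasible laws have $J(V)\le h\log\alpha$. For each $\vartheta$ in Lemma C.1, that lemma gives $\Xi(h)\ge\vartheta$ when $h$ is small.

For the upper bound, let $U$ put $Y=\alpha$ when $Z\ne0$. When $Z=0$, let $Y=\alpha$ with probability $\eta<1/\Lambda$, and otherwise let $Y$ be small enough for admissibility. The pair $(V_0,U)$ has value $\log(1/\eta)/(A\log\alpha)$. Let $\eta\uparrow1/\Lambda$.

**(c)** By Jensen's inequality, the largest admissible value of $d$ is $(1-\theta_0/A)\log\alpha$. It is attained by $Y=1-\zeta$ when $Z=0$ and $Y=\alpha$ otherwise. This proves the finiteness criterion and the first upper bound.

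For the lower bound, fix an admissible $U$. Put $P=U(\cdot\mid Z=0)$, $X=Y^{\theta_0}$, and $t=\log\Lambda/(\Lambda-1)<1$. Then $X\le\Lambda$ and $\mathbb E_PX\le1$. The variational formula gives

$$AJ(U)\ge\mathrm{KL}(P\|U_Y)\ge-\log\mathbb E_Ue^{t(1-X)}\ge\mathbb E_U\big[1-e^{t(1-X)}\big]\ge t\theta_0\,d(U).$$

For the last step, $1-e^{t(1-x)}-t\log x$ vanishes at $1$. Its derivative has the sign of $\log x-t(x-1)$, which is negative on $(0,1)$ and nonnegative on $[1,\Lambda]$.

If $\Lambda\le e$, then $t\ge1/2$. For the remaining upper bound, let $Y=\alpha$, except that when $Z=0$ it equals $\alpha/e$ with probability $x=(1-1/\Lambda)/(1-1/e)\le1.6\log\Lambda$. This law is admissible. It has

$$J=\mathrm H_2(x/A)-\mathrm H_2(x)/A\le(x/A)\log(eA),$$

and $d=\log\alpha-x/A\ge0.6\log\alpha$ when $A\ge4\theta_0$. ∎

### C.2 Proof of Theorem 3.1

**Step 1: Separate with a strict gap.**

We claim that, for some $\eta>0$, no pair $(V,U)$ with $U$ admissible satisfies both $\mathrm{KL}-\xi d\le\eta$ and $J-hd\le\eta$.

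Otherwise, take such pairs with $\eta\to0$ and mix each with $(V_0,U_0)$, giving the latter weight $\eta/(h\log\alpha)$. The mixed pairs satisfy $J\le hd$ and $\mathrm{KL}-\xi d\le o(1)$. The first inequality implies $d\ge0$ and $\mathrm{KL}\ge\Xi(h)d$. Since $\xi<\Xi(h)$, all of $d,J,\mathrm{KL}$ tend to zero. This contradicts Lemma C.1.

The points of $\mathbb R^2$ that dominate some $(\mathrm{KL}-\xi d,\ J-hd)$ form a convex, upward-closed set that excludes $(\eta,\eta)$. A separating normal is nonnegative. Its first coordinate is positive because $J(V_0)-hd(V_0)<0$. Thus some $\lambda_0\ge0$ satisfies

$$\mathrm{KL}+\lambda_0J-(\xi+\lambda_0h)d\ge\eta$$

for every pair. Set $\lambda=\lambda_0+\varepsilon$ and $\theta=\xi+\lambda h+\varepsilon$. Since $J\ge0$ and $d\le\log\alpha$, a small $\varepsilon>0$ gives

$$\mathrm{KL}(V\|U)+\lambda J(V)-\theta d(V)\ge\eta/2\qquad\text{for every pair}.\tag{7}$$

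**Step 2: Pass to Gallager's function.**

Put $\lambda'=1/(1+\lambda)$. For finitely supported nonnegative measures $P,Q$ on $(0,\alpha]$, define

$$F(y)=\tfrac1AP(y)^{\lambda'}+(1-\tfrac1A)Q(y)^{\lambda'},\qquad\Gamma(P,Q)=\sum_yy^\theta F(y)^{1+\lambda}.$$

Suppose $P,Q$ are probability measures and $P$ has mean at most $1-\zeta$. Let $U$ be the admissible law with conditional distributions $P$ for $z=0$ and $Q$ otherwise. Take

$$V(z,y)=\frac{y^\theta U(y\mid z)^{\lambda'}F(y)^\lambda}{A\,\Gamma(P,Q)}.$$

Then $AV(z\mid y)=U(y\mid z)^{\lambda'}/F(y)$. On the support of $V$,

$$\log\frac{V(z,y)}{U(z,y)}+\lambda\log\big(AV(z\mid y)\big)-\theta\log y=-\log\Gamma(P,Q).$$

Averaging under $V$ and applying (7) gives $\Gamma(P,Q)\le e^{-\eta/2}$.

**Step 3: Dualize the moment constraints.**

For $x\in\mathbb R_+^3$, let $\Psi(x)$ be the supremum of $\Gamma(P,Q)$ subject to

$$\sum_yP(y)\le x_0,\qquad\sum_yyP(y)\le x_1,\qquad\sum_yQ(y)\le x_2.$$

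The power mean of order $\lambda'\in(0,1)$ is concave, nondecreasing, and positively homogeneous. Thus $\Psi$ is finite, nonnegative, concave, and positively homogeneous.

At $x^\ast=(1,1-\zeta,1)$, we have $\Psi(x^\ast)\le e^{-\eta/2}$. To see this, multiply a feasible $P$ by $1-\varepsilon$ and place its missing mass at $\varepsilon(1-\zeta)$. Complete $Q$ arbitrarily, apply Step 2, and let $\varepsilon\downarrow0$.

Take a supergradient $k=(k_0,k_1,k_2)$ of $\Psi$ at the interior point $x^\ast$. Homogeneity gives $k\cdot x^\ast=\Psi(x^\ast)$ and $\Psi(x)\le k\cdot x$ for all $x$. In particular, $k\ge0$. Increase $k$ slightly so that it is strictly positive and still satisfies $k\cdot x^\ast<1$. Define

$$\ell(y)=A(k_0+k_1y),\qquad v=k_2/(1-1/A).$$

Then $\gamma=k\cdot x^\ast<1$, which is (2).

Finally, fix $y$. Apply $\Psi(x)\le k\cdot x$ to point masses $P,Q$ at $y$, with masses $\ell(y)^{-(1+\lambda)/\lambda}$ and $v^{-(1+\lambda)/\lambda}$. Writing $\Sigma=\frac1A\ell(y)^{-1/\lambda}+(1-\frac1A)v^{-1/\lambda}$, we obtain $y^\theta\Sigma^{1+\lambda}\le\Sigma$. This is equivalent to (1). ∎

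## D Proof of Lemma 4.1

If $v>u$, then $\kappa>1$, so the cap exists and is active at $a^\ast$. If $v\le u$, then $0<\kappa\le1$. In both cases $m$ is a probability vector with the same support as $w$. Jensen's inequality gives

$$\sum_be_b=v-\gamma\sum_{b:w_b>0}w_b(m_b/w_b)^{1+\lambda}\le v-\gamma=\frac{v-u}{A}.\tag{8}$$

Also, $e_b=0$ whenever $m_b=\kappa w_b$.

If $v>u$, all $e_b$ are nonnegative and vanish where the cap is inactive. By (8), $q$ is a probability vector. If $v\le u$, only $e_{a^\ast}$ can be nonzero, and (8) bounds it. In both cases, $q$ is supported on maximizers of $m$, and

$$e_b\le q_b(v-u)/A\qquad\text{for every }b.\tag{9}$$

The chosen action thus has $m_a\ge1/A$, so positive weights remain positive. By (1), $\sum_bw'_b\le1$, so normalization can only increase them.

Let $b=\pi(s)$. If $a\ne b$, then $Y^\theta(w'_b/m_b)^{-\lambda}=v$. If $a=b$, put $t=1/(Am_b)\le1$. Convexity gives

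$$Y^\theta(w'_b/m_b)^{-\lambda}=Y^\theta\big[tf(Y)+(1-t)g(Y)\big]^{-\lambda}\le t\ell(Y)+(1-t)v.$$

By the drift inequality, the right side has conditional mean at most $v-t(v-u)$. Averaging over $a$ and using (9),

$$\mathbb E\Big[Y^\theta\Big(\frac{p'(\pi)}{p(\pi)}\Big)^{-\lambda}\Big]\le\Big(\frac{w_b}{m_b}\Big)^\lambda\Big[v-\frac{q_b(v-u)}{Am_b}\Big]\le\Big(\frac{w_b}{m_b}\Big)^\lambda\Big[v-\frac{e_b}{m_b}\Big]=\gamma.\qquad∎$$

## E Proof of Theorem 5.2

We first construct finite blocks that conceal the stabilizing action, and then join them into an MDP.

### E.1 Choice of Laws

For part (a), take a feasible pair with $\mathrm{KL}(V\|U)<\xi d(V)$. Let $\mathcal Y\subset(0,\alpha]$ be a finite set containing its $Y$-values, $\alpha$, and $(1-\zeta)/2$. There is an admissible $U_1$ with full support on $\mathcal A\times\mathcal Y$. Mixing the pair with a small multiple of $(V_0,U_1)$ preserves the strict inequality, gives $U$ full support, and ensures $J(V)<hd(V)$.

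For part (b), take an admissible $U$ with $J(U)<hd(U)$. Give it full support by mixing with a small multiple of such a $U_1$. Then average it over permutations of the nonzero values of $Z$, which preserves $d$ and does not increase $J$. Set $V=U$.

In both cases, we can choose $J'$ and $d'$ with

$$J(V)<J'<hd',\qquad0<d'<d(V).$$

In part (a), we also require $\mathrm{KL}(V\|U)<\xi d'$.

### E.2 Coding Tools

A *block* of length $n$ has a hidden message $\mu$, uniform on $\{0,\dots,N_n-1\}$, where $N_n=\lceil e^{nJ'}\rceil$. At step $t$, an encoder produces $b_t=\phi_n(\mu,\omega)\in\mathcal A$, where $\omega$ lists the earlier action-output pairs. A strategy chooses $a_t$ from $\omega$ and an independent seed. It then observes $Y_t\sim U(\cdot\mid b_t-a_t)$. The block is *passed* if $\prod_{t\le n}Y_t\ge e^{d'n}$.

**Lemma E.1 (Random codes).** There are encoders for which every strategy passes with probability at least $\exp(-n\,\mathrm{KL}(V\|U)-o(n))$, where the $o(n)$ term does not depend on the strategy.

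*Proof.* Choose $n$-types $V_n\to V$ on $\mathcal A\times\mathcal Y$. For $\mathbf a\in\mathcal A^n$ and $\mathbf y$ of type $(V_n)_Y$, let $\mathcal T(\mathbf a,\mathbf y)$ be the set of $\mathbf b$ such that $(\mathbf b-\mathbf a,\mathbf y)$ has type $V_n$. Its density $\varpi$ in $\mathcal A^n$ does not depend on $(\mathbf a,\mathbf y)$. Type counting gives $\varpi=\exp(-nJ(V)+o(n))$.

Draw $N_n$ independent uniform codewords in $\mathcal A^n$. A given $\mathcal T(\mathbf a,\mathbf y)$ contains fewer than $N_n\varpi/2$ of them with probability at most $\exp(-N_n\varpi/8)$. This is doubly exponentially small, and there are at most $(A|\mathcal Y|)^n$ pairs. For large $n$, some codebook therefore has at least $N_n\varpi/2$ codewords in every such set. The encoder outputs the codeword of $\mu$.

Fix the strategy's seed, so that $\mathbf a$ is a function of $\mathbf y$. Each codeword in $\mathcal T(\mathbf a(\mathbf y),\mathbf y)$ produces $\mathbf y$ with probability $\prod_{z,y}U(y\mid z)^{nV_n(z,y)}$. Summing over $\mathbf y$, the realized joint type equals $V_n$ with probability at least

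$$\tfrac12U^{\otimes n}(\text{type }V_n)=\exp\big(-n\,\mathrm{KL}(V\|U)-o(n)\big).$$

For large $n$, we have $d(V_n)>d'$, so this event implies that the block is passed. ∎

**Lemma E.2 (Monotone codes).** In the setting of part (b), there are encoders, nondecreasing in $\mu$, for which every strategy passes with probability at least $1-e^{-cn}$ for all large $n$. The constants do not depend on the strategy.

*Proof.* First consider an ideal experiment with a continuous message $\Theta$, uniform on $[0,1)$. Set $\psi_0=1$. Given the density $\psi_{t-1}$, let $b_t(x)$ count those of its quantiles at levels $1/A,\dots,(A-1)/A$ that are at most $x$. Use the input $b_t(\Theta)$, and update

$$\psi_t(x)=\psi_{t-1}(x)\,\frac{U(Y_t\mid b_t(x)-a_t)}{U_Y(Y_t)}.$$

By induction, $\psi_t$ is the posterior density of $\Theta$, and $b_t(\Theta)-a_t$ is uniform given the observed past. Hence the $Y_t$ are i.i.d. with law $U_Y$. By Hoeffding's inequality, the ideal block is passed except with exponentially small probability.

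Next we bound $\psi_t(\Theta)$. There is a function $k:\mathcal Y\to\mathbb R$ with

$$\sum_yU(y\mid z)k(y)=\mathrm{KL}\big(U(\cdot\mid z)\,\|\,U_Y\big)\qquad\text{for every }z.$$

Indeed, $U$ has at most two distinct conditional distributions, and two distinct probability vectors are linearly independent. Therefore $\log\psi_t(\Theta)-\sum_{i\le t}k(Y_i)$ is a martingale with bounded increments in the filtration that includes $\Theta$. The variables $k(Y_i)$ are i.i.d. with mean $J(U)$. For $J''\in(J(U),J')$, the Azuma–Hoeffding inequality gives

$$\Pr\big(\psi_t(\Theta)>e^{nJ''}\big)\le2e^{-cn}\qquad(t\le n).$$

Now define the actual encoder by $\phi_n(\mu,\omega)=b_t(\mu/N_n)$, using the same recursion for $\psi$. It is nondecreasing in $\mu$. Couple the two experiments with $\mu=\lfloor N_n\Theta\rfloor$ until their inputs first differ.

A difference at step $t$ requires $\Theta$ to lie within $1/N_n$ to the right of one of the $A-1$ quantiles. In the ideal experiment, the posterior probability that this happens and $\psi_{t-1}(\Theta)\le e^{nJ''}$ is at most $Ae^{nJ''}/N_n$. The coupling therefore fails with probability at most $n(Ae^{nJ''}/N_n+2e^{-cn})$, which is exponentially small. ∎

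### E.3 The Hard Family

Use Lemma E.1 for part (a) and Lemma E.2 for part (b). For the finitely many small lengths not covered by these lemmas, use constant encoders.

**Step 1: Construct the MDPs.**

Let $t_j=j(j+1)/2$. Besides $s_\circ$, the states are triples $(j,\mathbf n,\omega)$. Here $j\ge1$ is a block index, $\mathbf n$ lists one message for each earlier block, and $\omega$ is a history of fewer than $j$ action-output pairs. Define

$$W(j,\mathbf n,\omega)=\beta e^{d't_{j-1}}\prod_{(a,y)\text{ in }\omega}y.$$

Since $t_j$ is quadratic, we can choose $\beta$ so that $W\cdot\min\mathcal Y\ge1$ at every triple.

Each message sequence $\boldsymbol\mu=(\mu_1,\mu_2,\dots)$ defines an MDP $M_{\boldsymbol\mu}$ with zero rewards and these transitions:

- The reference state leads to $(1,\emptyset,\emptyset)$.
- If $\mathbf n\ne(\mu_1,\dots,\mu_{j-1})$, every action leads to $s_\circ$.
- Otherwise, action $a$ draws $y\sim U(\cdot\mid\phi_j(\mu_j,\omega)-a)$ and appends $(a,y)$ to $\omega$. If this completes $j$ steps, the next state is instead $(j+1,(\mathbf n,\mu_j),\emptyset)$ when the block is passed, and $s_\circ$ when it is not.

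**Step 2: Verify the assumptions.**

Under the last rule, the potential is multiplied by at most $y$. Under the second, it is multiplied by at most $\min\mathcal Y<1-\zeta$. Thus Assumption 2.1 holds, and the policy $\pi_{\boldsymbol\mu}(j,\mathbf n,\omega)=\phi_j(\mu_j,\omega)$ is $\zeta$-stable in $M_{\boldsymbol\mu}$. For part (a), let $\Pi$ consist of these policies.

States in block $j$ have $\log W\ge d't_j-O(j)$. The first $j$ blocks contain at most $\exp(J't_j+O(j))$ states, and the same bound holds for the number of policy restrictions to them. Since $J'<hd'$, both counts on $\mathcal K_R$ are $O(R^h)$.

For part (b), identify each finite message list with the half-open interval of numbers in $[0,1)$ whose mixed-radix expansion, with bases $N_1,N_2,\dots$, begins with that list. At $s=(j,\mathbf n,\omega)$, let $x_i(s)$ be the left endpoint of the interval of $(\mathbf n,\mu)$, where $\mu$ is the least message with $\phi_j(\mu,\omega)\ge i$. If there is no such message, use the right endpoint of the interval of $\mathbf n$. Let $\Pi$ be the resulting threshold class. It has $O(|\mathcal K_R|)=O(R^h)$ restrictions.

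If $x$ has digits $\boldsymbol\mu$, monotonicity shows that $\pi^x=\pi_{\boldsymbol\mu}$ wherever $\mathbf n$ is the correct prefix. At every other triple, all actions satisfy the drift inequality. So $\pi^x$ is $\zeta$-stable in $M_{\boldsymbol\mu}$.

**Step 3: Randomize the messages.**

Draw the messages independently and uniformly. For part (b), take them to be the digits of a uniform $x$. Let $\mathcal F_j$ be the event that no simulator call touches a block with index at least $j$. These events increase, and $\Pr(\mathcal F_j)\to1$.

Transitions out of blocks below $j$ depend only on $\mu_1,\dots,\mu_{j-1}$. On $\mathcal F_j$, when the trajectory first enters block $j$, the message $\mu_j$ is therefore uniform given the learner's observations and seed. The relevant coding lemma applies to this first attempt.

Moreover, every attempt at block $j$ is passed with conditional probability at least $\min_zU(\alpha\mid z)^j>0$, because $d'<\log\alpha$.

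**Step 4: Prove part (a).**

Choose $j_0$ with $\Pr(\mathcal F_{j_0})\ge1/2$. By Step 3 and Lemma E.1, the first cycle passes blocks $1,\dots,j$ with probability at least

$$\exp\big(-t_j(\mathrm{KL}(V\|U)+o(1))\big).$$

On this event, the potential at time $1+t_j$ equals $\beta e^{d't_j}$. Take the least $j$ for which this exceeds $R$. Then $t_j=(1+o(1))\log R/d'$. Since $\mathrm{KL}(V\|U)<\xi d'$, the probability exceeds $R^{-\xi}$ for all large $R$. The supremum over MDPs is at least this average.

**Step 5: Prove part (b).**

Fix $j$. Each cycle either reaches block $j$ or ends within a bounded time. By Step 3, it reaches block $j$ with conditional probability bounded away from zero. So every block is reached almost surely.

For large $j$, Lemma E.2 bounds by $e^{-cj}$ the probability that $\mathcal F_j$ occurs and the first attempt at block $j$ is not passed. By Borel–Cantelli, almost surely every sufficiently late block is passed on its first attempt. From some time onward, the trajectory thus traverses consecutive blocks without returning to $s_\circ$. Block $j$ takes $j$ steps and raises $\log W$ by $d'j$, with fluctuations $O(j)$ inside the block. Consequently,

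$$\frac{\log W(S_t)}{t}\to d'>0.$$

This holds almost surely under the random choice of MDP. By Fubini's theorem, it holds almost surely for some fixed $M\in\mathcal M(\mathcal D)$. ∎
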